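# Cutting Plane Complexity of Distributionally Robust Optimization with Non-Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting plane methods for distributionally robust optimization (DRO) replace the uncertainty set by $M$ of its points. The ASPIRE-EASE algorithm of Jiao, Yang and Song does this for non-convex losses on $N$ workers and the constrained $D$-norm uncertainty set with budget $\Gamma$, and its analysis treats $M$ as a constant. We determine how large $M$ must be for a local minimizer of the robust problem to remain a local minimizer of the approximate one. For convex losses, $N$ cutting planes suffice. We construct gradient Lipschitz losses whose robust objective is exactly a positive multiple of $\|w\|^2$, yet all local minimizers of every approximation with fewer than $(eN/\Gamma)^{\Gamma/48}$ cutting planes lie on the boundary of the domain. For $C^2$ losses in dimension $d\ge N^2$ and a minimizer with condition number $\kappa$, the worst case number is $(eN/\Gamma)^{\Theta(\min\{\Gamma,\kappa^2\log d\})}$. Under strict complementarity it is $N^{\Theta(1)}(eN/\Gamma)^{\Theta(\min\{\Gamma,\kappa^2\})}$, which does not depend on the dimension. All three bounds are tight up to constant factors in the exponent.

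## 1 Introduction

When training data are spread over $N$ workers with different distributions, a model with small average loss may serve some workers badly. A common remedy [1, 2] is to minimize the worst weighted loss,

$$\min_{w\in\mathcal W}F(w),\qquad F(w)=\max_{p\in\mathcal P}\langle p,f(w)\rangle. \tag{1}$$

Here $f=(f_1,\dots,f_N)$ lists the local losses, $\mathcal W=[-1,1]^d$, and $\mathcal P$ is a set of probability vectors. Jiao, Yang and Song [1] introduced the constrained $D$-norm ($CD$-norm) set $\mathcal P$ and the asynchronous algorithm ASPIRE-EASE. The algorithm maintains a set $A\subset\mathcal P$ of cutting planes and works on the approximate problem

$$\min_{w\in\mathcal W}F_A(w),\qquad F_A(w)=\max_{p\in A}\langle p,f(w)\rangle. \tag{2}$$

Their analysis imposes $|A|\le M$, freezes $A$ after finitely many iterations, and measures stationarity for Eq. (2). The resulting iteration bound contains a term of order $M^3\varepsilon^{-6}$, which motivates discarding inactive cutting planes.

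This leaves three questions. First, can a small set $A$ represent Eq. (1) when the losses are non-convex, even near a single minimizer? Second, how does the necessary size grow with the degree of robustness? Finally, which properties of the losses reduce it? We answer these questions for the best possible choice of $A$, so our lower bounds apply to every rule for generating and removing cutting planes.

**Contributions.**

**1.** Under the smoothness assumption of [1], we give an instance in which $F$ is a strongly convex quadratic. Unless $|A|$ is exponential in $\Gamma$, no local minimizer of Eq. (2) is close to optimal or stationary for Eq. (1).

**2.** For $C^2$ losses, we give two ways to select cutting planes that preserve a minimizer with quadratic growth. Under strict complementarity, their number is independent of $d$.

**3.** We prove matching lower bounds using quadratic losses. In particular, the failure of strict complementarity costs a factor $\log d$ in the exponent, until the bound given by the number of vertices is reached.

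## 2 Preliminaries

### 2.1 Distributionally Robust Optimization

Robust problems are usually solved by dual reformulation [3] or by cutting planes [4], and the two approaches are compared experimentally in [5]. For the $CD$-norm set, linear programming duality gives an exact reformulation with $O(N)$ additional variables and constraints. For convex losses, cutting planes are just as economical: by the minimax theorem and Carathéodory's theorem, $N$ vertices of $\mathcal P$ preserve any given minimizer. A recent bound of this kind for two-stage DRO appears in [6].

The closest work for non-convex problems concerns aggregations of constraints. Müller et al. [7] compute relaxations with a prescribed number of aggregations, and [8, 9] study when aggregations of quadratic inequalities describe a convex hull. Second-order optimality conditions involve a maximum over all Lagrange multipliers [10], and a single multiplier need not suffice [11]. We know of no earlier tight bound on how many multipliers or cutting planes are needed in our setting.

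### 2.2 Cutting Planes for the $CD$-norm Set

We consider the $CD$-norm set with an arbitrary prior $q$, a common width $0<\tilde p\le\min_jq_j$, and an even budget $2\le\Gamma\le N$:

$$\mathcal P=q+\tilde p\,\mathcal X,\qquad \mathcal X=\{x\in\mathbb R^N:\|x\|_\infty\le1,\ \|x\|_1\le\Gamma,\ \mathbf 1^\top x=0\}.$$

Throughout, logarithms are natural and

$$k=\Gamma/2,\qquad n=\lfloor N/2\rfloor,\qquad\delta=\tilde p\,\Gamma\le1,\qquad\ell=\log(eN/\Gamma).$$

Note that $\ell\ge1$ and $\log N\le\Gamma\ell\le N$.

A *cutting plane* is a vertex of $\mathcal P$. The vertices of $\mathcal X$ have $k$ entries $+1$, $k$ entries $-1$, and zeros elsewhere. Hence there are at most $\binom Nk^2\le e^{2\Gamma\ell}$ cutting planes.

Let $|v|_r$ denote the mean of the $r$ largest absolute entries of $v$. This is a norm, and

$$|\langle p-q,v\rangle|\le\delta|v|_\Gamma\qquad\text{for all }p\in\mathcal P. \tag{3}$$

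## 3 Hard Instances

All our instances pair the workers. Given functions $u:\mathbb R^d\to\mathbb R^n$ and $\phi:\mathbb R^d\to\mathbb R$, let $\hat u=(u,-u)$, with a zero appended if $N$ is odd. Set

$$f_j=\hat u_j-\langle q,\hat u\rangle+\delta\phi. \tag{4}$$

For $p=q+\tilde px$, put $y_i(p)=(x_i-x_{n+i})/\Gamma$. The vector $y(p)$ ranges exactly over

$$\mathcal Y=\{y\in\mathbb R^n:\|y\|_\infty\le1/k,\ \|y\|_1\le1\},$$

since $x=(ky,-ky)$, padded if necessary, realizes any $y\in\mathcal Y$. Therefore

$$F=\delta\,(|u|_k+\phi),\qquad F_A=\delta\Big(\max_{p\in A}\langle y(p),u\rangle+\phi\Big). \tag{5}$$

The first instance assigns a different loss pattern to each of exponentially many directions. Let $d\ge4\Gamma\ell$ and $m=\lfloor N/\Gamma\rfloor$.

**1)** Choose $k$ disjoint blocks of $m$ indices in $\{1,\dots,n\}$. Let $\Xi$ consist of the vectors with exactly one entry $\pm1$ in each block and zeros elsewhere. Then $|\xi|_k=1$ for $\xi\in\Xi$, and $|\Xi|=(2m)^k\le e^{d/8}$.

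**2)** Choose unit vectors $e_\xi\in\mathbb R^d$, $\xi\in\Xi$, with pairwise inner products below $1/2$. They exist because the caps around a maximal such family cover the sphere, and each cap has measure at most $e^{-d/8}$ [16].

**3)** For a parameter $\beta\in[1/400,1/200]$, define

$$b_\xi(w)=\big(\langle e_\xi,w\rangle-0.9\|w\|\big)_+^2,\qquad u=\sum_\xi b_\xi\,\xi,\qquad\phi=\beta\|w\|^2-\sum_\xi b_\xi. \tag{6}$$

Since $\arccos0.9<\pi/6$, at most one $b_\xi$ is positive at any point. Thus $|u|_k=\sum_\xi b_\xi$, and Eq. (5) gives $F(w)=\delta\beta\|w\|^2$. In $F_A$, the term $-b_\xi$ is offset only when $A$ contains a cutting plane that matches $\xi$.

## 4 Selection of Cutting Planes

Suppose the losses are $C^2$ and $w^*$ is a local minimizer of Eq. (1). Let $\mathcal T$ be the tangent cone of $\mathcal W$ at $w^*$, let $J$ be the Jacobian of $f$ there, and let $\mathcal P_0$ be the face of $\mathcal P$ maximizing $\langle p,f(w^*)\rangle$. Define the critical cone and the multiplier set by

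$$\mathcal C=\{s\in\mathcal T:\max_{p\in\mathcal P_0}\langle p,Js\rangle=0\},\qquad\Lambda=\{p\in\mathcal P_0:\langle p,Js\rangle\ge0\ \ \forall s\in\mathcal T\}.$$

Write $Q_j(s)=s^\top H_js$, where $H_j=\frac12\nabla^2f_j(w^*)$. The selection has three steps.

**1)** Choose $p^0\in\Lambda$. For each exchange direction $e_i-e_j$ along which one can move from $p^0$ inside $\mathcal P_0$, choose one point of $\mathcal P_0$ reached by such a move. Together with $p^0$, this gives at most $N^2$ points.

**2)** Choose a finite set $B\subset\Lambda$ such that

$$\text{for every unit }s\in\mathcal C\text{, some }p\in B\text{ has }\langle p,Q(s)\rangle>0. \tag{7}$$

**3)** Write each point from Steps 1 and 2 as a convex combination of at most $N$ vertices of $\mathcal P_0$. Let $A$ consist of these vertices, so that $|A|\le N(N^2+|B|)$.

Step 2 determines the complexity. For a general cone, we cover the range of $Q$ by small cells and use one multiplier per cell. When $\mathcal C$ is a subspace, one multiplier handles every direction that agrees with a given center on a few low-dimensional subspaces. Branching on those subspaces gives a tree whose size is independent of $d$.

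## 5 Complexity Analysis

**Definition 1** (Preservation). A set $A$ of cutting planes *preserves* $w^*$ if $F_A(w^*)=F(w^*)$ and $w^*$ is a local minimizer of $F_A$ on $\mathcal W$. We write $M(f,w^*)$ for the smallest size of such a set.

This is the state in which a cutting plane method has finished: no cutting plane is violated, and the approximate problem admits no local improvement.

**Assumption 1** (Gradient Lipschitz). Each $\nabla f_j$ is $L$-Lipschitz.

**Assumption 2** (Quadratic growth). For some $\mu>0$, we have $F(w)\ge F(w^*)+\mu\|w-w^*\|^2$ for all $w\in\mathcal W$ near $w^*$.

**Definition 2** (Cutting plane complexity). We call $\delta L/\mu$ the *condition number*. Fix $\mathcal P$, $d$ and $\kappa$, and consider the instances that satisfy Assumptions 1 and 2 with $\delta L/\mu\le\kappa$.

- $M_{\rm Lip}$ is the maximum of $M(f,w^*)$ over these instances.
- $M_{C^2}$ is the maximum over those with $C^2$ losses.
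- $M_{\rm sc}$ is the maximum over those with $C^2$ losses for which $\mathcal C$ is a linear subspace.

The last condition follows from strict complementarity, which asks for $p$ in the relative interior of $\mathcal P_0$ with $-J^\top p$ in the relative interior of the normal cone $\mathcal N_{\mathcal W}(w^*)$.

**Theorem 1** (Loss of the minimizer). *Let $d\ge4\Gamma\ell$. There are losses with $1.2$-Lipschitz gradients and a number $\beta\in[1/400,1/200]$ such that $F(w)=\delta\beta\|w\|^2$ and the following holds. For every nonempty set $A$ of fewer than $e^{\Gamma\ell/48}$ cutting planes, every local minimizer $w$ of $F_A$ on $\mathcal W$ satisfies*

$$\|w\|_\infty=1,\qquad F(w)-\min_{\mathcal W}F\ge\frac{\delta}{400},\qquad\operatorname{dist}\big(0,\nabla F(w)+\mathcal N_{\mathcal W}(w)\big)\ge\frac{\delta}{200}.$$

**Theorem 2** (Cutting plane complexity). *There are absolute constants $N_0$ and $\kappa_0$ such that, for $N\ge N_0$, $d\ge N^2$ and $\kappa\ge\kappa_0$,*

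$$\begin{aligned}
\log M_{\rm Lip}&=\Theta(\ell\,\Gamma),\\
\log M_{C^2}&=\Theta\big(\ell\min\{\Gamma,\kappa^2\log d\}\big),\\
\log M_{\rm sc}&=\Theta\big(\log N+\ell\min\{\Gamma,\kappa^2\}\big).
\end{aligned}$$

*The implied constants are absolute. The last two lower bounds are attained by polynomials of degree two. All three lower bounds remain valid if $A$ may contain arbitrary points of $\mathcal P$.*

Theorem 1 is proved in Appendix A, and Theorem 2 in Appendices B and C. For example, take $\Gamma\approx\sqrt N$, $d=N^2$ and constant $\kappa\ge\kappa_0$. The three classes then require $N^{\Theta(\sqrt N)}$, $N^{\Theta(\log N)}$ and $N^{\Theta(1)}$ cutting planes, respectively.

Theorem 1 limits what can be deduced from the convergence theorem of [1]. A local minimizer $w$ of $F_A$ has multipliers $\lambda_l$ on the active cutting planes. Let $p$ be the corresponding mixture. In the notation of [1], the point $w_j=z=w$, $h=F_A(w)$, $\boldsymbol\phi_j=p_j\nabla f_j(w)$ has stationarity gap zero, provided the boxes for the auxiliary variables contain it. (A common constant added to the losses makes $h\ge0$.) Thus a zero gap does not imply approximate stationarity for Eq. (1) unless $M$ is exponential in $\Gamma$, however the cutting planes are chosen. This does not contradict that theorem, which concerns Eq. (2). We also make no claim about which stationary point a given run reaches: in our instance the origin remains a stationary point of $F_A$, although it is no longer a local minimizer.

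Several ingredients of the proofs come from earlier work. Lemma 4 adapts the classical second-order conditions [10]. Lemma 5 uses the matrix multiplicative weights argument for learning quantum states [15]. Lemma 6 uses random sign rounding, as in the approximate S-lemma [12], and decoupling [17]. The idea of localizing until a covariance is small, which underlies Lemma 7, appears in [13, 14]. Lemma 10 follows Milman's net argument for Dvoretzky's theorem (see [16]).

## 6 Conclusion

We determined, up to constants in the exponent, how many cutting planes are needed to preserve a local minimizer of non-convex DRO over the $CD$-norm set with a common width. Under gradient Lipschitz continuity alone, the answer is a fixed power of the total number of vertices, whereas the dual reformulation has linear size. Second derivatives and strict complementarity each reduce the number. Our upper bounds are local and assume knowledge of the minimizer, and we have not optimized the constants. Tight bounds for unequal widths, and a generation rule that attains the upper bounds during training, remain open.

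# Appendix

We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive absolute constants. We use two standard facts about the unit sphere of $\mathbb R^r$ [17]:

- It has an $\eta$-net of size at most $(1+2/\eta)^r$.
- If $v$ is uniform on it and $\psi$ is $1$-Lipschitz with mean zero, then $\Pr(\psi(v)\ge t)\le2e^{-crt^2}$ for $t>0$.

## A Proof of Theorem 1

We use the instance of Eqs. (4) and (6).

**Lemma 1.** *Each $\nabla f_j$ is $1.2$-Lipschitz.*

***Proof of Lemma 1:*** Let $\psi(w)=\langle e_\xi,w\rangle-0.9\|w\|$. Where $\psi>0$, we have $\|\nabla\psi\|^2\le1.81-1.62=0.19$ and $-0.09I\preceq\psi\nabla^2\psi\preceq0$. So the Hessian of $\psi^2$ has norm at most $0.38$ there.

The gradient of $b_\xi$ is continuous everywhere, and the cones $\{b_\xi>0\}$ are convex and disjoint. Integrating along segments shows that $\sum_\xi a_\xi b_\xi$ has a $0.38$-Lipschitz gradient whenever all $|a_\xi|\le1$. By Eq. (4), the constant for $f_j$ is at most $3\cdot0.38+2\beta\le1.2$. ∎

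**Lemma 2.** *For $y\in\mathcal Y$ and uniformly random $\xi\in\Xi$, we have $\Pr(\langle y,\xi\rangle\ge1/2)\le e^{-\Gamma\ell/48}$.*

***Proof of Lemma 2:*** The blocks are independent, and $\cosh(\theta ky_i)\le1+k|y_i|(\cosh\theta-1)$ by convexity. Hence

$$\mathbb E\,e^{\theta k\langle y,\xi\rangle}\le\exp\big(k(\cosh\theta-1)/m\big).$$

Take $\theta=\frac14\log(em)$. Then $(\cosh\theta-1)/m\le\frac12\theta^2e^{1-3\theta}\le\theta/6$. Markov's inequality bounds the probability by $e^{-k\theta/3}=(em)^{-\Gamma/24}$. Finally, $\ell\le\log(em)+\log2\le2\log(em)$. ∎

***Proof of Theorem 1:*** Write $F_A=\delta(G_A+\beta\|w\|^2)$, where $G_A$ is positively homogeneous of degree two and does not depend on $\beta$. A function on the sphere has at most countably many local minimum values, since each is its minimum on some member of a countable base. There are finitely many sets $A$. We can therefore fix $\beta\in[1/400,1/200]$ so that $-\beta$ is not a local minimum value of any $G_A$ on the unit sphere.

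Let $|A|<e^{\Gamma\ell/48}$. By Lemma 2, some $\xi$ has $\langle y(p),\xi\rangle<1/2$ for all $p\in A$. Since $b_\xi(e_\xi)=1/100$, Eq. (5) gives

$$F_A(e_\xi)<\delta(\beta-1/200)\le0.$$

By homogeneity, the origin is not a local minimizer of $F_A$.

Suppose $w\ne0$ is a local minimizer in the interior of $\mathcal W$. Rescaling $w$ shows that $F_A(w)=0$. Then $w/\|w\|$ is a local minimizer of $G_A$ on the sphere with value $-\beta$, which we excluded.

Thus every local minimizer has $\|w\|_\infty=1$, and so $F(w)\ge\delta\beta$. For $a\in\mathcal N_{\mathcal W}(w)$ we have $\langle a,w\rangle\ge0$, which gives $\|\nabla F(w)+a\|\ge2\delta\beta\|w\|\ge\delta/200$. ∎

## B Proof of Theorem 2: Upper Bounds

In Lemmas 4–7 the losses are $C^2$ and satisfy Assumptions 1 and 2. We translate so that $w^*=0$ and rescale the losses so that $L=2$. Then $\|H_j\|\le1$ and $2\delta/\mu\le\kappa$.

**Lemma 3.** *If no feasible direction $e_i-e_j$ at $x\in\mathcal X$ increases $\langle x,v\rangle$, then $x$ maximizes $\langle\cdot,v\rangle$ on $\mathcal X$.*

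***Proof of Lemma 3:*** The direction $e_i-e_j$ is infeasible only if $x_i=1$, or $x_j=-1$, or both $\|x\|_1=\Gamma$ and $x_i\ge0\ge x_j$. Let $S_t=\{i:v_i>t\}$. Every direction with $i\in S_t$ and $j\notin S_t$ is infeasible. So one of the following holds:

- $x=1$ on $S_t$;
- $x=-1$ outside $S_t$;
- $\|x\|_1=\Gamma$, with $x\ge0$ on $S_t$ and $x\le0$ outside it.

In each case $\sum_{i\in S_t}x_i$ is as large as possible on $\mathcal X$. The claim follows from $\langle x,v\rangle=\int\sum_{i\in S_t}x_i\,dt$. ∎

**Lemma 4.** *The set $\Lambda$ is nonempty, and*

$$\max_{p\in\Lambda}\langle p,Q(s)\rangle\ge\mu\|s\|^2\qquad\text{for all }s\in\mathcal C. \tag{B.1}$$

*If $B$ satisfies Eq. (7), then the set $A$ of Section 4 preserves $w^*$.*

***Proof of Lemma 4:*** Fix $s\in\mathcal C$ and let $\mathcal P_1=\{p\in\mathcal P_0:\langle p,Js\rangle=0\}$. For $z\in\mathcal T$ and small $t>0$, the point $ts+t^2z$ lies in $\mathcal W$. Since $\mathcal P$ is a polytope,

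$$F(ts+t^2z)=F(0)+t^2\max_{p\in\mathcal P_1}\langle p,Jz+Q(s)\rangle+o(t^2).$$

By Assumption 2, this maximum is at least $\mu\|s\|^2$ for every $z\in\mathcal T$. The minimax theorem gives one $p\in\mathcal P_1$ with $\langle p,Jz+Q(s)\rangle\ge\mu\|s\|^2$ for all $z\in\mathcal T$. As $\mathcal T$ is a cone, $p\in\Lambda$. Taking $z=0$ proves Eq. (B.1), and the case $s=0$ shows that $\Lambda\ne\emptyset$.

Since $A\subset\mathcal P_0$, we have $F_A(0)=F(0)$. Suppose that nonzero points $w_r\in\mathcal W$ tend to $0$ with $F_A(w_r)\le F(0)$. Passing to a subsequence, $w_r/\|w_r\|\to s\in\mathcal T$. Then $\langle p,Js\rangle\le0$ for all $p\in\operatorname{conv}A$, and $\langle p^0,Js\rangle=0$ because $p^0\in\Lambda$.

A feasible exchange at $p^0$ either strictly decreases $\langle p,f(0)\rangle$ or stays in $\mathcal P_0$. In the second case, Step 1 shows that it does not increase $\langle p,Js\rangle$. Apply Lemma 3 to $v=f(0)+\epsilon Js$ with small $\epsilon>0$. It shows that $p^0$ maximizes $\langle p,Js\rangle$ on $\mathcal P_0$, so $s\in\mathcal C$.

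For each $p\in B\subset\Lambda\cap\operatorname{conv}A$,

$$0\ge\langle p,f(w_r)-f(0)\rangle\ge\langle p,Q(w_r)\rangle+o(\|w_r\|^2).$$

Hence $\langle p,Q(s)\rangle\le0$ for all $p\in B$, which contradicts Eq. (7). ∎

**Lemma 5.** *Some $B\subset\Lambda$ with $|B|\le2(16N/\Gamma)^{128\kappa^2\log d}$ satisfies Eq. (7).*

***Proof of Lemma 5:*** Put $\alpha=1/(4\kappa)$. Consider the following random process on symmetric matrices, started at $S=0$.

- With probability $1/2$, stop and output the vector $\hat v(S)$ with entries $\operatorname{tr}(H_je^S)/\operatorname{tr}e^S$.
- With probability $2^{-i-1}$, for $i\ge1$, replace $S$ by $S\pm(i\alpha/2)H_j$, with the sign and the index $j$ uniform.

Fix a unit vector $s$, and call a run successful if its output satisfies $|Q(s)-\hat v|_\Gamma\le\alpha$. Let $\Phi(S)=\log\operatorname{tr}e^S-s^\top Ss\ge0$. We claim that, from any state $S$,

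$$\Pr(\text{success})\ge\tfrac12\big(\Gamma/(16N)\big)^{8\Phi(S)/\alpha^2}. \tag{B.2}$$

We use induction on $\lfloor8\Phi(S)/\alpha^2\rfloor$. Let $a=Q(s)-\hat v(S)$. If $|a|_\Gamma\le\alpha$, stopping at once succeeds.

Otherwise there is an $i\ge1$ such that at least $2^{-i}\Gamma$ indices have $|a_j|\ge i\alpha/2$. Indeed, if there were none, the $\Gamma$ largest $|a_j|$ would sum to at most $\frac\alpha2(\Gamma+\sum_{i\ge1}2^{-i}\Gamma)=\alpha\Gamma$. The process picks this $i$, such an index, and the sign of $a_j$ with probability at least

$$4^{-i-1}\Gamma/N\ge\big(\Gamma/(16N)\big)^{i^2}.$$

The Golden–Thompson inequality $\operatorname{tr}e^{S+\eta H_j}\le\operatorname{tr}(e^Se^{\eta H_j})$ and Hoeffding's lemma give

$$\Phi(S+\eta H_j)\le\Phi(S)-\eta a_j+\eta^2/2.$$

So this move lowers $\Phi$ by at least $i^2\alpha^2/8$. As $\Phi\ge0$, this case cannot occur when $8\Phi(S)/\alpha^2<1$. Otherwise the induction hypothesis applies to the new state and yields Eq. (B.2).

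We have $\Phi(0)=\log d$, and the process does not depend on $s$. If two vectors $Q(s)$ are more than $2\alpha$ apart in $|\cdot|_\Gamma$, their success events are disjoint. A maximal family separated in this way thus has at most $2(16N/\Gamma)^{128\kappa^2\log d}$ members. Hence the unit vectors of $\mathcal C$ are covered by that many compact cells, on each of which $Q$ has diameter at most $4\alpha$.

In each nonempty cell, take $s'$ minimizing $\langle q,Q(s')\rangle$. Add to $B$ a multiplier $p$ given by Eq. (B.1) for $s'$. For any $s$ in the cell, Eq. (3) gives

$$\langle p,Q(s)\rangle\ge\langle p,Q(s')\rangle-4\alpha\delta\ge\mu/2.\qquad∎$$

**Lemma 6.** *Suppose $\mathcal C$ is a subspace, and put $\omega=8\delta\sqrt\ell$. If $v$ is a random unit vector in $\mathcal C$ with covariance $\Sigma\preceq\sigma^2I$, then*

$$\max_{p\in\Lambda}\langle p,\mathbb EQ(v)\rangle\ge\mu-\omega\sigma.$$

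***Proof of Lemma 6:*** Let $\bar v=\mathbb Ev$, and let $\Sigma=\sum_i\lambda_io_io_i^\top$ be a spectral decomposition. Set $\zeta=\sum_i\epsilon_i\sqrt{\lambda_i}\,o_i$ with independent uniform signs $\epsilon_i$, and $s=\bar v+\zeta$. Then $s\in\mathcal C$ and $\mathbb Ess^\top=\mathbb Evv^\top$. Let $Y=Q(s)-\mathbb EQ(s)$.

Let $I$ be a uniformly random set of indices, and let $\zeta_I$ be the corresponding partial sum. Expanding the quadratic form gives

$$Y_j=4\,\mathbb E_I\big[\zeta_I^\top H_j(\bar v+\zeta_{I^c})\big].$$

Since $\|\bar v\|^2+\operatorname{tr}\Sigma=1$, we have $\|\bar v+\zeta_{I^c}\|\le\sqrt2$. Apply Jensen's inequality in $I$, and then average over the signs in $I$. This gives $\mathbb Ee^{\theta Y_j}\le e^{16\theta^2\sigma^2}$ for all real $\theta$.

For $\theta>0$, convexity gives $e^{\theta|Y|_\Gamma}\le\Gamma^{-1}\sum_je^{\theta|Y_j|}$. Therefore

$$\mathbb E|Y|_\Gamma\le\inf_{\theta>0}\big(\ell/\theta+16\theta\sigma^2\big)=8\sigma\sqrt\ell.$$

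Take expectations in Eq. (B.1), and use Eq. (3) and $\mathbb E\langle q,Y\rangle=0$:

$$\mu\le\mathbb E\max_{p\in\Lambda}\langle p,Q(s)\rangle\le\max_{p\in\Lambda}\langle p,\mathbb EQ(v)\rangle+\delta\,\mathbb E|Y|_\Gamma.\qquad∎$$

**Lemma 7.** *If $\mathcal C$ is a subspace, some $B\subset\Lambda$ with $|B|\le6^{64\kappa^2\ell}$ satisfies Eq. (7).*

***Proof of Lemma 7:*** We may assume $\mathcal C\ne\{0\}$, and we work inside $\mathcal C$. Let $\mathcal D$ be the set of positive semidefinite matrices of trace one. Fix a center $z\in\mathcal C$.

For any random unit vector $v$, Lemma 6 applies with $\sigma^2=\max_{\rho\in\mathcal D}\mathbb E(v-z)^\top\rho(v-z)$. Also $\omega\sigma\le\mu/2+\omega^2\sigma^2/(2\mu)$. The minimax theorem, applied to the law of $v$ and the pair $(p,\rho)$, gives $(p_z,\rho_z)\in\Lambda\times\mathcal D$ such that

$$\langle p_z,Q(v)\rangle+\frac{\omega^2}{2\mu}(v-z)^\top\rho_z(v-z)\ge\frac\mu2\qquad\text{for all unit }v\in\mathcal C. \tag{B.3}$$

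Let $\Pi_r$ project onto the first $r$ eigenvectors of $\rho_z$, ordered by decreasing eigenvalue. Then $\rho_z$ is a convex combination of the matrices $\Pi_r/r$. Put $\gamma=\mu/\omega$. For each $r$, choose a $1$-net of the unit sphere in the range of $\Pi_r$, of size at most $3^r$. For each net point $a$, call $z+\frac12\gamma\sqrt r\,a$ a *child of $z$ with cost $r$*.

Suppose a unit vector $v$ has $\langle p_z,Q(v)\rangle\le0$. By Eq. (B.3), some $r$ satisfies $\|\Pi_r(v-z)\|^2\ge r\gamma^2$. Some net point then has $\langle a,v-z\rangle\ge\frac12\gamma\sqrt r$. The corresponding child $z'$ satisfies

$$\|v-z'\|^2\le\|v-z\|^2-r\gamma^2/4.$$

Start from $z=0$, where $\|v-z\|^2=1$, and repeat this step. After total cost at most $K=\lfloor4/\gamma^2\rfloor$, we reach a center with $\langle p_z,Q(v)\rangle>0$.

Let $B$ contain $p_z$ for every descendant of $0$ with total cost at most $K$, including $0$ itself. Then Eq. (7) holds. An integer $t\ge1$ has $2^{t-1}$ compositions, so

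$$|B|\le1+\sum_{t=1}^K2^{t-1}3^t\le6^K.$$

Finally, $K\le256\delta^2\ell/\mu^2\le64\kappa^2\ell$. ∎

***Proof of the upper bounds:*** The set of all vertices preserves $w^*$, so all three logarithms are at most $2\Gamma\ell$. For $C^2$ losses, Lemma 4 gives $M(f,w^*)\le N(N^2+|B|)$. Lemma 5 and $\log N\le\log d$ give $\log M_{C^2}=O(\ell\kappa^2\log d)$. Lemma 7 gives $\log M_{\rm sc}=O(\log N+\ell\kappa^2)$. ∎

## C Proof of Theorem 2: Lower Bounds

We use Eq. (4) with $w^*=0$ and $F(0)=0$. Suppose that each $\nabla u_i$ is $L_u$-Lipschitz, that $\nabla\phi$ is $L_\phi$-Lipschitz, and that $|u|_k+\phi\ge\mu_0\|w\|^2$ on $\mathcal W$ near $0$. Then the condition number is at most

$$(2L_u+L_\phi)/\mu_0. \tag{C.1}$$

If a construction uses fewer than $d$ coordinates, we add $\mu_0\|w'\|^2$ to $\phi$, where $w'$ lists the unused ones. In every case below $2\mu_0\le L_\phi$, so Eq. (C.1) is unaffected. We assume throughout that $N_0$ and $\kappa_0$ are large enough.

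**Lemma 8.** *Let $X\in\mathbb R^n$ have at least $n/2$ independent, identically distributed entries, and let its other entries be zero. Put $c_1=1/3200$.*

*(i) If the entries satisfy $\mathbb Ee^{\theta X_i}\le e^{\theta^2/2}$ for all $\theta$, then $\Pr(|X|_k>3\sqrt\ell)\le e^{-k\ell}$.*

*(ii) If the random entries are standard Gaussian, or are sums of $g\ge\ell$ independent signs divided by $\sqrt g$, then $\Pr(|X|_k<c_1\sqrt\ell)\le e^{-c_1k\ell}$.*

***Proof of Lemma 8:*** (i) There are $2^k\binom nk\le e^{2k\ell}$ signed sums of $k$ entries. Each exceeds $3k\sqrt\ell$ with probability at most $e^{-9k\ell/2}$.

(ii) Let $r=\lceil\ell/8\rceil$. A random entry is a sum of $r$ independent symmetric parts, each with variance at least $1/(2r)$ and kurtosis at most $3$. By the Paley–Zygmund inequality, each part is at least half its standard deviation with probability at least $3/32$. So the entry is at least $\sqrt{r/8}\ge\sqrt\ell/8$ with probability at least $e^{-3r}\ge e^{-3-\ell/2}$.

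There are at least $N/6=ke^{\ell-1}/3$ random entries. Since $e^{\ell/2}\ge\ell$, the expected number that reach $\sqrt\ell/8$ is at least $k\ell/200$. By Chernoff's bound, at least $k/400$ do so, except with probability $e^{-k\ell/1600}$. On that event $|X|_k\ge c_1\sqrt\ell$. ∎

**Lemma 9.** *$M_{\rm sc}\ge n$.*

***Proof of Lemma 9:*** On $\mathbb R^n$, take $u(w)=w$ and $\phi(w)=-\|w\|^2$. Then $F$ grows linearly near $0$. We may take $\mu_0=1$, so the condition number is at most $2$. Strict complementarity holds with $p=q$. If $|A|<n$, some $w\ne0$ is orthogonal to every $y(p)$ with $p\in A$. Then $F_A(tw)<0$ for all $t>0$. ∎

**Lemma 10.** *$\log M_{\rm sc}\ge c\,\ell\min\{\Gamma,\kappa^2\}$.*

***Proof of Lemma 10:*** Let $r=\lfloor c_0\ell\min\{\Gamma,\kappa^2\}\rfloor$, where $c_0$ is a small constant. If $r<\log N$, Lemma 9 suffices. So assume $r\ge\log N$.

Let $G_1,\dots,G_n$ be independent isotropic Gaussian elements of the space of traceless symmetric $r\times r$ matrices. Scale them so that $v^\top G_iv$ is standard Gaussian for each unit $v$. Put $u_i(w)=w^\top G_iw$.

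Fix an $\eta$-net of the sphere with $\eta=c_1/48$, of size at most $e^{Cr}$. For small $c_0$, Lemma 8 and the Gaussian tail bound give a realization in which every net point $v$ satisfies

$$c_1\sqrt\ell\le|u(v)|_k\le3\sqrt\ell,\qquad\|u(v)\|_\infty\le C\sqrt r.$$

Here $C$ does not depend on $c_0$. The second inequality implies $\|G_i\|\le2C\sqrt r$.

Let $U=\max_{\|v\|=1}|u(v)|_k$, which equals $\max_{y\in\mathcal Y}\|\sum_iy_iG_i\|$. The function $|u(v)|_k$ is $2U$-Lipschitz on the sphere. Hence $U\le3\sqrt\ell+2\eta U$, so $U\le6\sqrt\ell$. It follows that $|u(v)|_k\ge\frac34c_1\sqrt\ell$ on the whole sphere.

Set $\phi=-\frac12c_1\sqrt\ell\,\|w\|^2$ and $\mu_0=\frac14c_1\sqrt\ell$. By Eq. (C.1), the condition number is at most $C'\sqrt{r/\ell}+4$ for an absolute constant $C'$. This is at most $\kappa$ when $c_0$ is small. The origin is an interior point with $f(0)=0$ and $J=0$, so strict complementarity holds.

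For $y\in\mathcal Y$, the function $v\mapsto\langle y,u(v)\rangle$ is $12\sqrt\ell$-Lipschitz on the sphere. Its mean is zero because the matrices are traceless. So it reaches $\frac12c_1\sqrt\ell$ on at most a fraction $2e^{-cr}$ of the sphere. If $|A|<e^{cr}/2$, some unit $v$ has $F_A(v)<0$. By homogeneity, $A$ does not preserve the origin. ∎

**Lemma 11.** *$\log M_{C^2}\ge c\,\ell\min\{\Gamma,\kappa^2\log d\}$.*

***Proof of Lemma 11:*** We place the minimizer at a corner of the box and make the critical cone a cone over a product of simplices. Let $R=\lfloor72/c_1^2\rfloor+1$, and let $c_2$ be a small constant. First suppose that integers $g$ and $D$ satisfy

$$g\ge\ell,\qquad D\ge(2R)^{2R},\qquad g\log D\le c_2k\ell,\qquad gD+1\le d. \tag{C.2}$$

In particular, $g\le n/2$.

*Step 1: a sign matrix.* Divide the coordinates of $\mathbb R^{gD}$ into $g$ blocks of size $D$. Let $\mathcal V$ be the set of $0/1$ vectors with exactly one $1$ in each block. Let $Z$ be an $n\times gD$ matrix whose last $g$ rows are zero and whose other entries are independent signs.

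At most $(2D+1)^{Rg}$ integer vectors $\zeta$ have $\ell_1$-norm at most $R$ in every block. By Lemma 8 and Eq. (C.2), we can fix $Z$ so that, for all such $\zeta$ and all $v\in\mathcal V$,

$$|Z\zeta|_k\le3\sqrt\ell\,\|\zeta\|,\qquad|Zv|_k\ge c_1\sqrt{\ell g}. \tag{C.3}$$

*Step 2: the instance.* Translate the box to $[0,2]^d$ and use coordinates $w=(t,z)\in\mathbb R\times\mathbb R^{gD}$. Put $\tau=\sqrt{\ell/g}\le1$ and $\chi_i(w)=\sqrt g\sum_az_{ia}-t$ for $i\le g$. With $\circ$ denoting the entrywise product, define

$$u(w)=Z(z\circ z)+(0,\chi(w)),\qquad\phi(w)=\tau\Big(\frac{36}{c_1}\big(t^2-\|z\|^2\big)-\frac{c_1}2t^2\Big).$$

The two terms of $u$ have disjoint supports, so $|u|_k$ is at least the norm of either one.

*Step 3: quadratic growth.* Suppose $w\ge0$, $\chi(w)=0$ and $t=1$. Each block $\pi_i$ of $\pi=\sqrt g\,z$ is a probability vector. Put $\vartheta=1-\|z\|^2\ge0$, and let $\bar v\in\mathcal V$ mark a largest entry of each block.

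Let $V$ be a random $0/1$ vector whose block $i$ has a single $1$ at position $a$ with probability $\pi_{ia}^2$, and is zero with the remaining probability. Then $\mathbb EV=g\,(z\circ z)$. Since $\max_a\pi_{ia}\ge\|\pi_i\|^2$,

$$\mathbb E\|V-\bar v\|^2\le2\sum_i\big(1-\max_a\pi_{ia}^2\big)\le4\sum_i\big(1-\|\pi_i\|^2\big)=4g\vartheta.$$

By Eq. (C.3) and Jensen's inequality,

$$|Z(z\circ z)|_k\ge\tau\big(c_1-6\sqrt\vartheta\big)\ge\tau\Big(\frac{3c_1}4-\frac{36}{c_1}\vartheta\Big).$$

Thus $|Z(z\circ z)|_k+\phi\ge c_1\tau/4\ge c_1\tau\|w\|^2/8$. By homogeneity, the last bound holds on the whole cone $\{w\ge0:\chi(w)=0\}$, on which $t=0$ forces $w=0$.

By compactness, there is an $\epsilon>0$ such that the bound holds with $\mu_0=c_1\tau/16$ for all $w\ge0$ with $\|\chi(w)\|_\infty\le\epsilon\|w\|$. For the other $w\ge0$ we have $|u|_k\ge\epsilon\|w\|/k$, which dominates all quadratic terms near $0$. So Assumption 2 holds. Since $L_u=2$ and $L_\phi\le72\tau/c_1$, the condition number is at most $C_3\sqrt{g/\ell}$ for an absolute constant $C_3$.

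*Step 4: counting cutting planes.* Say that $y\in\mathcal Y$ *covers* $v\in\mathcal V$ if $\langle y,Zv\rangle\ge\frac12c_1\sqrt{\ell g}$. If no cutting plane in $A$ covers $v$, then $F_A<0$ on the open ray through $(1,v/\sqrt g)$. A set that preserves the origin must therefore cover all of $\mathcal V$.

Call $v,v'\in\mathcal V$ *close* if $\langle v,v'\rangle>g/R$. Suppose $y$ covers $R$ vectors, no two of them close. Their sum has squared norm at most $2Rg$, so Eq. (C.3) gives

$$\tfrac12Rc_1\sqrt{\ell g}\le3\sqrt{2R\ell g}.$$

This contradicts the choice of $R$. Hence every vector covered by $y$ is close to a member of a fixed family of fewer than $R$ vectors. At most a fraction $2^gD^{-g/R}$ of $\mathcal V$ is close to a given vector. Therefore

$$|A|\ge\frac{D^{g/R}}{R\,2^g}\ge D^{g/(2R)}.$$

*Step 5: parameters.* If $\Gamma$ is below a sufficiently large constant, then $\ell\Gamma=O(\log N)$ and Lemma 9 suffices. Otherwise take

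$$D=\big\lfloor\min\{\sqrt d,\ e^{c_2k/2}\}\big\rfloor,\qquad g=\Big\lfloor\ell\min\Big\{\frac{\kappa^2}{C_3^2},\ \frac{c_2k}{\log D}\Big\}\Big\rfloor.$$

Both terms in the second minimum are at least $2$, so $g\ge\ell$. Also $g\le N/2\le\sqrt d/2$. Thus Eq. (C.2) holds, and the condition number is at most $\kappa$. Finally, $g\log D\ge c\,\ell\min\{\Gamma,\kappa^2\log d\}$. ∎

***Proof of the lower bounds:*** The instance of Theorem 1 has condition number at most $480$, and $d\ge N^2\ge4\Gamma\ell$. Hence $\log M_{\rm Lip}\ge\Gamma\ell/48$. Lemma 11 gives the bound for $M_{C^2}$, and Lemmas 9 and 10 give the bound for $M_{\rm sc}$. In each case, the ray on which $F_A$ is negative was found using only $y(p)\in\mathcal Y$. The bounds therefore hold for arbitrary finite sets $A\subset\mathcal P$, which completes the proof of Theorem 2. ∎
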